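\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lap}{Lap}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\id}{\mathrm{id}}

\title{Wasserstein Regression for Multivariate Distributions:\\ Minimax Rates without Parallel Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein regression links a distributional response to a distributional predictor through a linear operator between the tangent spaces at their Fr\'echet means. We determine its minimax prediction risk for predictors on $\R^p$ and responses on $\R^q$, for all $p$ and $q$. We assume only bounds on the supports, on the densities and on the Hilbert--Schmidt norm of the operator. Transport maps may be discontinuous, and there are no eigenvalue conditions. In squared Wasserstein distance, the minimax risk from $n$ pairs is of order $n^{-(p+1)/(2p+1)}$ if $q=1$ and of order $n^{-1/2}$ if $q\ge2$. The first rate is the same as when the Fr\'echet means are known. For $p\ge2$ it cannot be reached by the standard approach: every linear fit in the tangent space at the empirical Fr\'echet mean, however it is regularized, has worst-case risk at least of order $n^{-1/2}$. The optimal rates are attained by ridge regression on the gradients of the dual potentials of the Fr\'echet mean problem, used on the entire domain. For univariate responses and bounded regression kernels, we also find the exact exponent of the number of observations needed per distribution.
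\end{abstract}

\section{Introduction}

Linear regression with predictors in a Hilbert space is well understood, and its optimal rates of convergence are known (Hall and Horowitz 2007; Caponnetto and De Vito 2007). Probability distributions do not form a vector space. The Wasserstein regression model of Chen, Lin and M\"uller (2023) therefore represents each distribution by its optimal transport from the Fr\'echet mean, and postulates a linear relation between the transports of predictor and response. Their estimator performs this linearization at the empirical Fr\'echet means. For distributions on the real line they derive rates of convergence, using an explicit parallel transport between the estimated and the true tangent spaces.

Many distributional data are multivariate. Chen et al.\ (2023, Sections 3.2 and S.7) formulate their model and estimator for multivariate distributions with bounded densities, and point out that their analysis does not carry over. In dimension two or more, optimal maps depend on the base point in a nonlinear way, and they can be discontinuous. The base point itself is hard to control. Parametric rates for empirical Fr\'echet means have been obtained when all optimal maps are uniformly bi-Lipschitz with suitable constants (Le Gouic et al.\ 2023). Under density bounds and geometric conditions on the supports, Carlier, Delalande and M\'erigot (2024) obtain the rate $n^{-1/30}$.

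Related work has mostly changed the model or restricted the distributions. Ghodrati and Panaretos (2022a,b, 2023) regress through a single transport map and obtain the minimax rate on the line. Okano and Imaizumi (2024) treat Gaussian distributions. Kim and Zhu (2026) prove consistency in a multivariate model whose parameters are univariate functions acting on Kantorovich potentials. For principal components in the tangent space, Xu et al.\ (2026) derive rates through parallel transport, under regularity conditions that include a density lower bound. We are not aware of a rate of convergence for the general multivariate model of Chen et al.\ (2023).

Our goal is to find how well one can predict in this model, and by which method. We work under their bounded density condition, with bounded supports, and obtain three results.
\begin{enumerate}
\item For univariate responses the minimax risk is of order $n^{-(p+1)/(2p+1)}$, where $p$ is the dimension of the predictor distributions. This is faster than $n^{-1/2}$ for every $p$, and knowing the Fr\'echet means would not improve it. For multivariate responses the minimax risk is of order $n^{-1/2}$.
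\item For $p\ge2$, no linear fit in the tangent space at the empirical Fr\'echet mean beats $n^{-1/2}$. Transports that are linearly independent in a given direction at the population mean can become exactly dependent at the empirical mean.
\item If each distribution is seen through $m$ observations, the response is univariate and the regression kernel is bounded, the additional risk is $m^{-2/\max(p,4)+o(1)}$, when $n$ grows at most polynomially in $m$.
\end{enumerate}

The optimal method does not compare tangent spaces. It uses the convex potentials that solve the dual of the empirical Fr\'echet mean problem. These are also defined where the empirical mean has no mass. We show that the dual constraint forces their gradients to approximate the transports from the population mean, in the weak sense that regression requires.

Section 2 describes the model. Section 3 contains the estimator, the main inequality and the minimax theory. All proofs are in the Supplement.

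\section{Methodology}

\subsection{Tangent Spaces and Fr\'echet Means}

Let $D_d$ be the closed unit ball of $\R^d$, and $\W_R(D_d)$ the set of probability measures on $D_d$ with Lebesgue density at most $R$. We write $d_W$ for the quadratic Wasserstein distance and $d_1$ for the $1$-Wasserstein distance. The space of $\sigma$-square-integrable vector fields is $\mathcal L^2_\sigma$, with norm $\|\cdot\|_\sigma$.

If $\sigma$ is absolutely continuous, the optimal map $T_{\sigma,\mu}$ from $\sigma$ to $\mu$ is the $\sigma$-a.e.\ unique gradient of a convex function that pushes $\sigma$ to $\mu$ (Brenier 1991). Put
\[
\Log_\sigma\mu=T_{\sigma,\mu}-\id,\qquad \Exp_\sigma g=(\id+g)\#\sigma\quad(g\in\mathcal L^2_\sigma).
\]
We do not require $\id+g$ to be monotone. For all $g,g'$, we have $d_W(\Exp_\sigma g,\Exp_\sigma g')\le\|g-g'\|_\sigma$.

A random element $\nu$ of $\W_R(D_d)$ has a unique Fr\'echet mean $\nu_\oplus=\arg\min_\sigma\E d_W^2(\sigma,\nu)$, and $\nu_\oplus\in\W_R(D_d)$; see Kim and Pass (2017), Panaretos and Zemel (2020, Theorem 5.5.2) and Carlier, Eichinger and Kroshnin (2021, Proposition 4.7 and Remark 4.8). This applies in particular to empirical Fr\'echet means.

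\subsection{Distribution-to-Distribution Regression}

Let $(\nu_1,\nu_2)$ be a random pair of distributions with Fr\'echet means $\nu_{1\oplus}$ and $\nu_{2\oplus}$. The model of Chen et al.\ (2023) is
\begin{equation}\label{model}
\E(\Log_{\nu_{2\oplus}}\nu_2\mid\nu_1)=\Gamma(\Log_{\nu_{1\oplus}}\nu_1),\qquad
\Gamma g(y)=\int\beta(x,y)g(x)\,d\nu_{1\oplus}(x),
\end{equation}
where the kernel $\beta$ takes values in the $q\times p$ matrices. With the Frobenius norm on matrices, let
\[
b(x)=\Big\{\int|\beta(x,y)|^2d\nu_{2\oplus}(y)\Big\}^{1/2},
\]
so that $\|b\|_{\nu_{1\oplus}}$ is the Hilbert--Schmidt norm of $\Gamma$. We assume
\begin{itemize}
\item[(A1)] Almost surely, $\nu_1\in\W_R(D_p)$ and $\nu_2\in\W_R(D_q)$.
\item[(A2)] Model \eqref{model} holds with $\|b\|_{\nu_{1\oplus}}\le L$.
\end{itemize}
Let $\mathscr F$ be the class of joint laws satisfying (A1) and (A2), and $\mathscr F_\infty$ the subclass in which $b\le L$ everywhere. Supports may be disconnected and densities may vanish.

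We observe independent copies $(\nu_{1i},\nu_{2i})$, $i\le n$, and a further independent predictor $\nu_{1N}$, where $N=n+1$. The risk of a prediction $\nu^\natural$ computed from these data is
\[
\mathcal R(\nu^\natural)=\E\,d_W^2\big(\nu^\natural,\ \Exp_{\nu_{2\oplus}}\Gamma(\Log_{\nu_{1\oplus}}\nu_{1N})\big).
\]
The target is the value of the regression map of the model. For $q=1$ it equals the conditional Fr\'echet mean of the response; for $q\ge2$ the two may differ. We study prediction because $\Gamma$ need not be identifiable in $\mathscr F$.

Throughout, $c$ and $C$ are positive constants that depend only on $p,q,R,L$, unless stated otherwise. In lower bounds we assume that $L>0$ and that $R$ exceeds a constant depending only on $p$ and $q$. We write $\ave_i$ for $N^{-1}\sum_{i=1}^N$.

\section{Estimation}

\subsection{Estimation of Potentials}

Let $\mathcal U$ be the set of convex $1$-Lipschitz functions on $\R^p$. For a function $v$ that is continuous on $D_p$, define $v^*\in\mathcal U$ by
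\[
v^*(x)=\max_{z\in D_p}\{\langle x,z\rangle-v(z)\}.
\]
We call $\psi=(\psi_1,\dots,\psi_N)\in\mathcal U^N$ \emph{feasible} if the potentials $u_i=\psi_i^*$ satisfy
\begin{equation}\label{feas}
\ave_i u_i(x)\le|x|^2/2\quad\text{for all }x\in\R^p.
\end{equation}
For probability measures $\mu_1,\dots,\mu_N$ on $D_p$, set
\[
M(\sigma)=\tfrac12\ave_i d_W^2(\sigma,\mu_i),\qquad J(\psi)=\ave_i\int\psi_i\,d\mu_i.
\]
Minimizing $J$ over feasible $\psi$ is a convex problem, dual to the minimization of $M$ (Agueh and Carlier 2011).

We solve it for $\mu_i=\nu_{1i}$, $i\le N$, so the new predictor is included. Adding constants with sum zero to the $\psi_i$ changes neither $J$ nor feasibility. By the Arzel\`a--Ascoli theorem the problem then reduces to a compact set, so minimizers exist and can be selected measurably. They need not be unique. We apply a fixed measurable selection after a uniformly random relabeling of the indices, so that all $N$ indices are treated alike.

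\subsection{Regression Estimation}

Let $\omega$ be the uniform distribution on $D_p$, and define
\begin{equation}\label{gram}
\xi_i=\nabla u_i-\id,\qquad G_{ij}=\frac1N\int\langle\xi_i,\xi_j\rangle\,d\omega,\qquad
H=G(G+\lambda I)^{-1},
\end{equation}
where
\[
\lambda=8N^{-\alpha},\qquad\alpha=\frac{p+1}{2p+1}.
\]
Almost everywhere with respect to the Fr\'echet mean of $\nu_{11},\dots,\nu_{1N}$, the field $\xi_i$ is the usual log map of $\nu_{1i}$. In \eqref{gram}, however, it is integrated over the whole ball.

Put $w_{ii}=0$ and $w_{ij}=H_{ij}/(1-H_{ii})$ for $j\ne i$. The $w_{Nj}$ are the weights of ridge regression trained on $\xi_1,\dots,\xi_n$ and evaluated at $\xi_N$. With $\widetilde\nu_{2\oplus}$ the Fr\'echet mean of the $n$ observed responses, the prediction is
\begin{equation}\label{pred}
\widetilde\nu_2=\Exp_{\widetilde\nu_{2\oplus}}\Big(\sum_{j=1}^nw_{Nj}\Log_{\widetilde\nu_{2\oplus}}\nu_{2j}\Big).
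\end{equation}
It does not use $R$ or $L$.

For $q=1$ we also consider the case where each distribution, including $\nu_{1N}$, is seen only through $m\ge2$ draws. All draws are independent given the distributions. We then minimize $J$ with the $\mu_i$ equal to the empirical measures of the predictor samples, and compute the $w_{ij}$ as before. The prediction $\widehat\nu_2$ is the law of
\begin{equation}\label{predm}
\sum_{j=1}^nw'_{Nj}\widehat F_{2j}^{-1}(U),\qquad
w'_{ij}=w_{ij}+\frac1n\Big(1-\sum_lw_{il}\Big)\ \ (j\ne i),\qquad w'_{ii}=0.
\end{equation}
Here $U$ is uniform on $(0,1)$ and $\widehat F_{2j}^{-1}$ is the empirical quantile function of the $j$th response. With the true quantile functions, \eqref{predm} reduces to \eqref{pred}.

\subsection{A Substitute for Parallel Transport}

For a base point $\sigma$ and a feasible $\psi$, define the duality gap
\[
\Delta(\sigma,\psi)=\{M(\sigma)-\min M\}+\{J(\psi)-\min J\}.
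\]
The following deterministic inequality compares the $\nabla u_i$ with the transports from any base point for which the gap is small.

\begin{prop}\label{key}
Let $\sigma,\mu_1,\dots,\mu_N\in\W_R(D_p)$, let $\psi$ be feasible, and put $\Delta=\Delta(\sigma,\psi)$. For a $\sigma$-square-integrable function $b\ge0$, let $r_i=\int b\,|\nabla u_i-T_{\sigma,\mu_i}|\,d\sigma$. Then
\[
\ave_ir_i\le3p\|b\|_\sigma\Delta^{1/2},\qquad
\ave_ir_i^2\le C\|b\|_\sigma^2\Delta^{2/3}.
\]
If $b$ is bounded, then also $\ave_ir_i^2\le C\|b\|_\infty^2\Delta$.
\end{prop}

At $\sigma=\nu_{1\oplus}$ the expected gap is $O(1/n)$, by Lemma \ref{loo} in the Supplement. Bounding each map separately in $\mathcal L^2_\sigma$ gives only $\Delta^{1/2}$ in the second inequality, and hence the rate $n^{-1/2}$. The exponent $2/3$ comes from \eqref{feas}, which prevents many of the maps from jumping at the same place. It suffices in every dimension, because $\alpha\le2/3$.

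\subsection{Minimax Theory}

Define $\zeta(n)=n^{-(p+1)/(2p+1)}$ if $q=1$, and $\zeta(n)=n^{-1/2}$ if $q\ge2$.

\begin{thm}\label{main}
For all $p,q,n\ge1$,
\[
c\,\zeta(n)\ \le\ \inf_{\nu^\natural}\sup_{\mathscr F_\infty}\mathcal R(\nu^\natural)\ \le\ \sup_{\mathscr F}\mathcal R(\widetilde\nu_2)\ \le\ C\zeta(n).
\]
For $q=1$ the lower bound holds even if both Fr\'echet means and the law of $\nu_1$ are known.
\end{thm}

Thus $\zeta(n)$ is the minimax rate over both classes. The slower rate for $q\ge2$ is due entirely to the unknown mean of the responses. The proof shows that using $\nu_{2\oplus}$ in \eqref{pred} would give the rate $n^{-\alpha}$ for every $q$.

Next let $\widetilde\nu_{1\oplus}$ be the Fr\'echet mean of the $n$ training predictors. Consider predictions of the form
\begin{equation}\label{plug}
\nu^\natural=\Exp_{\sigma^\natural}\big\{g^\natural+\Gamma^\natural(\Log_{\widetilde\nu_{1\oplus}}\nu_{1N})\big\},
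\end{equation}
where the base point $\sigma^\natural$, the intercept $g^\natural$ and the linear operator $\Gamma^\natural$ are arbitrary functions of the training data. This includes the multivariate estimator proposed by Chen et al.\ (2023), with any truncation levels, as well as ridge regression in the same tangent space.

\begin{thm}\label{barrier}
Let $p\ge2$ and $q=1$. For every sufficiently large $n$ there is a law in $\mathscr F$, under which $\nu_1$ takes only four values, such that every prediction of the form \eqref{plug} satisfies $\mathcal R(\nu^\natural)\ge cn^{-1/2}$.
\end{thm}

The bound holds even if $\sigma^\natural$, $g^\natural$ and $\Gamma^\natural$ are chosen with knowledge of the true law. There is no such obstruction for $p=1$, where log maps at two absolutely continuous base points are affine images of each other. In the example, the kernel is concentrated on a region to which $\nu_{1\oplus}$ gives mass of order $n^{-1/2}$. With probability bounded away from zero, $\widetilde\nu_{1\oplus}$ misses this region altogether. The example does not satisfy the eigenvalue conditions that Chen et al.\ (2023) impose on the line.

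Finally, consider sampled distributions. Let $\tau_m=m^{-1/2}$ for $p\le3$, $\tau_m=m^{-1/2}\log m$ for $p=4$, and $\tau_m=m^{-2/p}$ for $p\ge5$.

\begin{thm}\label{sampled}
Let $q=1$. Then
\[
\sup_{\mathscr F}\mathcal R(\widehat\nu_2)\le C(n^{-\alpha}+\tau_m^{2/3}),\qquad
\sup_{\mathscr F_\infty}\mathcal R(\widehat\nu_2)\le C(n^{-\alpha}+\tau_m).
\]
For all $\eta,B>0$ there is $c>0$, depending also on $\eta$ and $B$, such that every prediction based on the samples satisfies
\[
\sup_{\mathscr F_\infty}\mathcal R(\nu^\natural)\ge c\big(n^{-\alpha}+m^{-2/\max(p,4)-\eta}\big)
\]
whenever $n\le m^B$. The restriction $n\le m^B$ is not needed for $p\ge4$.
\end{thm}

Over $\mathscr F_\infty$, the transition to the fully observed rate therefore occurs at $m=n^{\alpha\max(p,4)/2+o(1)}$. Over $\mathscr F$ the upper and lower exponents of $m$ do not match, and we leave this open. All results concern rates for fixed $p$ and $q$; the constants may grow exponentially with the dimension.

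\bigskip
\begin{center}{\Large Supplement}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

\section{Proofs and Ancillary Results}

\subsection{Properties of Feasible Potentials}

The results of this subsection are applied to both predictors and responses, so we denote the dimension by $d$. Let $\sigma,\mu_1,\dots,\mu_N\in\W_R(D_d)$, let $\bar\mu$ be the minimizer of $M$, and write $T_i=T_{\sigma,\mu_i}$. For feasible $\psi$, define
\[
s(x)=\tfrac12|x|^2-\ave_iu_i(x),\qquad
\varepsilon_i(x)=u_i(x)+\psi_i(T_i(x))-\langle x,T_i(x)\rangle,\qquad
\Delta_i=\int\varepsilon_i\,d\sigma.
\]
Both $s$ and $\varepsilon_i$ are nonnegative.

\begin{lem}\label{gap}
$\Delta(\sigma,\psi)=\int s\,d\sigma+\ave_i\Delta_i$.
\end{lem}

\begin{proof}
Let $a=\frac12\ave_i\int|z|^2d\mu_i$. Expanding $|x-T_i(x)|^2$ shows that the right side equals $M(\sigma)+J(\psi)-a$. It remains to prove $\min M+\min J=a$. Taking $\sigma=\bar\mu$ gives $\min M+\min J\ge a$.

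By strong duality (Carlier et al.\ 2024, Proposition 1.1), there are Lipschitz functions $v_i$ on $D_d$ with
\[
\ave_iv_i=|\cdot|^2/2,\qquad\min M+\ave_i\int v_i^*\,d\mu_i=a.
\]
Put $\psi_i=v_i^*$. Then $u_i\le v_i$ on $D_d$, so \eqref{feas} holds there. For $|x|>1$, the Lipschitz property gives $\ave_iu_i(x)\le\frac12+|x|-1\le|x|^2/2$. Hence this $\psi$ is feasible, which gives the reverse inequality.
\end{proof}

We call $z$ an $\varepsilon$-subgradient of $u$ at $x$ if $u(x')\ge u(x)+\langle z,x'-x\rangle-\varepsilon$ for all $x'\in\R^d$. Since $u_i(x')\ge\langle x',T_i(x)\rangle-\psi_i(T_i(x))$, the vector $T_i(x)$ is an $\varepsilon_i(x)$-subgradient of $u_i$ at $x$. With $e_1,\dots,e_d$ the standard basis, write
\[
S_{k,h}u(x)=u(x+he_k)+u(x-he_k)-2u(x).
\]
The second part of the next lemma is an $\mathcal L^1$ version of an inequality of M\'erigot, recalled in Letrouit and M\'erigot (2026, Section 2.1), which bounds the distance between two optimal maps by a Fenchel--Young gap.

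\begin{lem}\label{sub}
Let $u\in\mathcal U$ be differentiable at $x$, and let $z$ be an $\varepsilon$-subgradient there. For all $h\ge0$,
\begin{equation}\label{point}
h|z-\nabla u(x)|\le\sum_{k=1}^d\{\varepsilon+S_{k,h}u(x)\}.
\end{equation}
If $X$ has a law in $\W_R(D_d)$ and $Z$ is an $\varepsilon$-subgradient of $u$ at $X$, with $\varepsilon$ random, then $\E|Z-\nabla u(X)|\le C(\E\varepsilon)^{1/2}$.
\end{lem}

\begin{proof}
Add the inequalities
\[
\pm hz_k\le u(x\pm he_k)-u(x)+\varepsilon,\qquad
\mp h\,\partial_ku(x)\le u(x\mp he_k)-u(x),
\]
and sum over $k$ to get \eqref{point}. A convex $1$-Lipschitz function $g$ on $\R$ satisfies
\[
g(t+h)+g(t-h)-2g(t)=\int(h-|t-t'|)_+\,g''(dt'),
\]
and the measure $g''$ has mass at most $2$. So $S_{k,h}u$ is nonnegative, and its integral along any line parallel to $e_k$ is at most $2h^2$. Hence $\E S_{k,h}u(X)\le2^dRh^2$. Take expectations in \eqref{point}, divide by $h$, and optimize over $h$.
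\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Put $z_i=|\nabla u_i-T_i|\le2$. By \eqref{feas},
\[
\ave_iS_{k,h}u_i(x)\le\tfrac12|x+he_k|^2+\tfrac12|x-he_k|^2-|x|^2+2s(x)=h^2+2s(x).
\]
Apply \eqref{point} with the step $h=t\,b(x)$, where $t>0$, and average over $i$. This gives
\[
t\,b(x)\ave_iz_i(x)\le p\{\ave_i\varepsilon_i(x)+2s(x)+t^2b(x)^2\}\qquad\sigma\text{-a.e.}
\]
By Lemma \ref{gap}, integration yields $\ave_ir_i\le p(2\Delta/t+t\|b\|_\sigma^2)$. Optimizing over $t$ proves the first inequality.

Lemma \ref{sub} gives
\begin{equation}\label{L1}
\int z_i\,d\sigma\le C\Delta_i^{1/2},
\end{equation}
and $\ave_i\Delta_i\le\Delta$. This proves the bound for bounded $b$. In general, by the Cauchy--Schwarz inequality and $z_i^2\le2z_i$,
\[
r_i^4\le\|b\|_\sigma^4\Big(\int z_i^2\,d\sigma\Big)^2\le C\|b\|_\sigma^4\Delta_i.
\]
H\"older's inequality now gives
\[
\ave_ir_i^2\le(\ave_ir_i)^{2/3}(\ave_ir_i^4)^{1/3}\le C\|b\|_\sigma^2\Delta^{2/3}.\qedhere
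\]
\end{proof}

\begin{lem}\label{couple}
Let $\Delta=M(\sigma)-M(\bar\mu)$. Put $\kappa_1=1$, and $\kappa_d=1/2$ for $d\ge2$. Then $d_1(\sigma,\bar\mu)\le C\Delta^{1/2}$, and some coupling $\gamma$ of $\sigma$ and $\bar\mu$ satisfies
\[
\int\big\{|x-y|^2+\ave_i|\Log_\sigma\mu_i(x)-\Log_{\bar\mu}\mu_i(y)|^2\big\}\,d\gamma(x,y)\le C\Delta^{\kappa_d}.
\]
\end{lem}

\begin{proof}
Let $\psi$ minimize $J$, so that $\Delta(\sigma,\psi)=\Delta$ and $\Delta(\bar\mu,\psi)=0$. By Lemma \ref{gap} and \eqref{L1} at the base point $\bar\mu$, we have $s=0$ and $\nabla u_i=T_{\bar\mu,\mu_i}$, both $\bar\mu$-a.e.

For $x\in D_d$ and $z\in\R^d$ we have $u_i^*(z)\ge\langle x,z\rangle-u_i(x)$. Also $u_i^*\le\psi_i$ on $D_d$. Hence $x$ is an $\varepsilon_i(x)$-subgradient of $u_i^*$ at $T_i(x)$. Since $T_i\#\sigma=\mu_i\in\W_R(D_d)$, Lemma \ref{sub} gives
\[
d_1(\sigma,\nabla u_i^*\#\mu_i)\le\int|x-\nabla u_i^*(T_i(x))|\,d\sigma(x)\le C\Delta_i^{1/2}.
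\]
The same inequality at the base point $\bar\mu$ shows that $\nabla u_i^*\#\mu_i=\bar\mu$. Choosing $i$ with $\Delta_i\le\Delta$ proves the first claim.

Suppose that all $u_i$ are differentiable at $x$ and at $y$, and that $s(y)=0$. Then $y$ minimizes $s$, so $\ave_i\nabla u_i(y)=y$. The convex functions
\[
v_i(x')=u_i(x')-u_i(y)-\langle\nabla u_i(y),x'-y\rangle
\]
are nonnegative, and $\ave_iv_i(x')\le|x'-y|^2/2$ by \eqref{feas}. With $h=|x-y|$, convexity gives $h|\partial_kv_i(x)|\le v_i(x+he_k)+v_i(x-he_k)$. The average of the right side is at most $2h^2$. Therefore
\[
\ave_i|\nabla u_i(x)-\nabla u_i(y)|\le2d\,|x-y|.
\]
Let $\gamma$ be optimal for $d_1(\sigma,\bar\mu)$. Together with \eqref{L1}, the last display gives
\[
\int\big\{|x-y|+\ave_i|T_i(x)-T_{\bar\mu,\mu_i}(y)|\big\}\,d\gamma\le C\Delta^{1/2}.
\]
All these differences are at most $2$, so the same bound holds for their squares. This proves the second claim for $d\ge2$.

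For $d=1$, use the quantile coupling. Then $T_i(x)=T_{\bar\mu,\mu_i}(y)$ for $\gamma$-a.e.\ $(x,y)$. Since the quantile function of $\bar\mu$ is the average of those of the $\mu_i$, we also have $\int|x-y|^2d\gamma=2\Delta$.
\end{proof}

The next proof is the stability argument of Bousquet and Elisseeff (2002). An argument of this type was applied to Fr\'echet means by Carlier et al.\ (2024).

\begin{lem}\label{loo}
Let $\bar\mu_{-i}$ be the Fr\'echet mean of the $\mu_j$, $j\ne i$. Then $M(\bar\mu_{-i})-M(\bar\mu)\le CN^{-2}$. If the $\mu_i$ are i.i.d.\ with Fr\'echet mean $\mu_\oplus$, then $\E\{M(\mu_\oplus)-M(\bar\mu)\}\le C/N$.
\end{lem}

\begin{proof}
The function $x\mapsto|x-z|^2/2$ is $2$-Lipschitz on $D_d$ for $z\in D_d$. By gluing couplings, $V_i=\frac12d_W^2(\cdot,\mu_i)$ is $2$-Lipschitz with respect to $d_1$. Put $\delta=M(\bar\mu_{-i})-M(\bar\mu)$. Since $\bar\mu_{-i}$ minimizes $\sum_{j\ne i}V_j$, Lemma \ref{couple} gives
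\[
N\delta\le V_i(\bar\mu_{-i})-V_i(\bar\mu)\le2d_1(\bar\mu_{-i},\bar\mu)\le C\delta^{1/2}.
\]
Thus $\delta\le CN^{-2}$ and $V_i(\bar\mu_{-i})-V_i(\bar\mu)\le C/N$. In the i.i.d.\ case, $\bar\mu_{-i}$ is independent of $\mu_i$, so $\E V_i(\mu_\oplus)\le\E V_i(\bar\mu_{-i})$. Average over $i$.
\end{proof}

\subsection{Upper Bounds for Section 3.4}

We combine effective dimension bounds for ridge regression (Caponnetto and De Vito 2007) with a leave-one-out argument in the manner of Forster and Warmuth (2002). Let $W=(w_{ij})$. We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_F$ for its Frobenius norm.

\begin{lem}\label{weights}
For every feasible $\psi$, $I-W=\Lambda(I-H)$ with $\Lambda$ diagonal and $\|\Lambda\|\le2$. Moreover, $\|W\|\le3$ and $\|W\|_F^2\le CN^{1-\alpha}$.
\end{lem}

\begin{proof}
Since $|\xi_i|\le2$ on $D_p$, we have $H_{ii}\le G_{ii}/\lambda\le4/(N\lambda)\le1/2$. Take $\Lambda_{ii}=(1-H_{ii})^{-1}$. As $0\preceq H\preceq I$, we get $\|W\|\le3$ and $\|W\|_F^2\le4\tr H^2\le4\tr H$.

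The Hessian of $u_i$ is a positive semidefinite matrix-valued measure. Its trace has mass at most $p2^p$ on $(-1,1)^p$. So $\xi_i$ is bounded and has total variation at most $C$ on this cube. Divide the cube into $k^p$ equal subcubes. By the Poincar\'e inequality for functions of bounded variation, $\xi_i$ is within $C/k$ in $\mathcal L^1$ of its piecewise average. By boundedness, the squared $\mathcal L^2_\omega$ distance is also at most $C/k$.

The piecewise constant fields form a space of dimension at most $pk^p$, and $G$ has the same nonzero eigenvalues as $\ave_i\xi_i\otimes\xi_i$. Hence the eigenvalues of $G$ beyond the $pk^p$ largest sum to at most $C/k$, and
\[
\tr H\le pk^p+C/(k\lambda).
\]
Choose $k=\lceil N^{1/(2p+1)}\rceil$.
\end{proof}

In the next lemma, $\nu_{2N}$ is the unobserved response of $\nu_{1N}$.

\begin{lem}\label{oracle}
Assume (A1) and (A2). Let $\psi$ be feasible and conditionally independent of the responses given the predictors, and let the triples $(\nu_{1i},\nu_{2i},\psi_i)$, $i\le N$, be exchangeable. Define $r_i$ as in Proposition \ref{key}, with $\sigma=\nu_{1\oplus}$, $\mu_i=\nu_{1i}$ and $b$ from (A2). Then the prediction \eqref{pred} built from $\psi$ has risk at most $C\{\zeta(n)+\E\ave_ir_i^2\}$.
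\end{lem}

\begin{proof}
In the Hilbert space $\mathcal L^2_{\nu_{2\oplus}}$, put $Y_i=\Log_{\nu_{2\oplus}}\nu_{2i}$ and $f_i=\Gamma(\Log_{\nu_{1\oplus}}\nu_{1i})$. For an $N$-tuple $g$ in this space, write $\|g\|_N^2=\ave_i\|g_i\|^2_{\nu_{2\oplus}}$. Matrices act on such tuples with their usual operator norms.

\emph{Step 1: variance.} Given the predictors and $\psi$, the $Y_j-f_j$ are independent and centered, with second moments at most $4$. So
\[
\E\|W(Y-f)\|_N^2\le4\,\E\|W\|_F^2/N\le CN^{-\alpha}.
\]

\emph{Step 2: bias.} Since $\nu_{1\oplus}\le C\omega$, the operator $\Gamma$ is also Hilbert--Schmidt on $\mathcal L^2_\omega$, with norm at most $CL$. Put $g_i=\Gamma\xi_i$. By Minkowski's inequality, $\|f_i-g_i\|_{\nu_{2\oplus}}\le r_i$.

Define $\Xi\colon\mathcal L^2_\omega\to\R^N$ by $\Xi v=N^{-1/2}(\langle\xi_i,v\rangle_\omega)_i$. Then $G=\Xi\Xi^*$, and
\[
\|(I-H)\Xi\|^2\le\sup_{t\ge0}\frac{\lambda^2t}{(t+\lambda)^2}=\frac\lambda4.
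\]
Apply this to $v=\Gamma^*\phi$, with the adjoint taken in $\mathcal L^2_\omega$, and sum over $\phi$ in an orthonormal basis of $\mathcal L^2_{\nu_{2\oplus}}$. This gives $\|(I-H)g\|_N^2\le C\lambda$. By Lemma \ref{weights}, $\|(I-W)f\|_N^2\le C(\lambda+\ave_ir_i^2)$. With Step 1,
\begin{equation}\label{known}
\E\|WY-f\|_N^2\le C(N^{-\alpha}+\E\ave_ir_i^2).
\end{equation}

\emph{Step 3: the mean of the responses.} Let $\bar\nu$ be the Fr\'echet mean of all $N$ responses, and $\bar\nu_{-i}$ the mean without the $i$th. Put
\[
P_i(\sigma)=\Exp_\sigma\Big(\sum_jw_{ij}\Log_\sigma\nu_{2j}\Big).
\]
The prediction is $P_N(\bar\nu_{-N})$. By exchangeability, its risk equals
\[
\E\ave_id_W^2\big(P_i(\bar\nu_{-i}),\Exp_{\nu_{2\oplus}}f_i\big).
\]
With $\nu_{2\oplus}$ in place of $\bar\nu_{-i}$, this quantity is bounded by \eqref{known}. We pass from one base point to the other through $\bar\nu$.

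For $\sigma\in\W_R(D_q)$, let $\gamma$ be the coupling of Lemma \ref{couple} for the responses. Put $z_j(x,y)=\Log_\sigma\nu_{2j}(x)-\Log_{\bar\nu}\nu_{2j}(y)$. Then
\[
d_W^2(P_i(\sigma),P_i(\bar\nu))\le2\int\Big\{|x-y|^2+\Big|\sum_jw_{ij}z_j\Big|^2\Big\}\,d\gamma.
\]
For $\sigma=\nu_{2\oplus}$, average over $i$ and use $\|W\|\le3$. Lemmas \ref{couple} and \ref{loo} and Jensen's inequality give
\[
\E\ave_id_W^2(P_i(\nu_{2\oplus}),P_i(\bar\nu))\le CN^{-\kappa_q}.
\]
For $\sigma=\bar\nu_{-i}$ the gap is at most $CN^{-2}$. So $\int|x-y|^2d\gamma\le C/N$ and $\sum_j\int|z_j|^2d\gamma\le C$. The Cauchy--Schwarz inequality gives
\[
\ave_id_W^2(P_i(\bar\nu_{-i}),P_i(\bar\nu))\le C(1+\|W\|_F^2)/N\le CN^{-\alpha}.
\]
The triangle inequality completes the proof, since $N^{-\alpha}+N^{-\kappa_q}\le2\zeta(n)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Here $\psi$ minimizes $J$, so $\E\Delta(\nu_{1\oplus},\psi)\le C/N$ by Lemma \ref{loo}. Proposition \ref{key} and Jensen's inequality give $\E\ave_ir_i^2\le CN^{-2/3}\le C\zeta(n)$. Apply Lemma \ref{oracle}.
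\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{sampled}]
Let $J$ be the objective for the true predictors, and $\widehat\nu_{1i}$ the empirical measures. The feasible set does not depend on the data, so the computed $\psi$ satisfies
\[
J(\psi)-\min J\le2\ave_i\sup_{v\in\mathcal U}\Big|\int v\,d(\widehat\nu_{1i}-\nu_{1i})\Big|.
\]
Modulo constants, the class $\mathcal U$ restricted to $D_p$ has sup-norm $\epsilon$-entropy $O(\epsilon^{-p/2})$ (Bronshtein 1976). By Dudley's chaining bound, each supremum has expectation at most $C\tau_m$; see also Chizat et al.\ (2020). Therefore $\E\Delta(\nu_{1\oplus},\psi)\le C(N^{-1}+\tau_m)$. Proposition \ref{key} and Lemma \ref{oracle} give both bounds when the true response quantile functions are used in \eqref{predm}.

For $W'=(w'_{ij})$ we have $\|W'-W\|_F^2=|(I-W)\mathbf1|^2/n\le4N/n\le8$, so $\|W'\|\le6$. By exchangeability, passing to the empirical quantile functions moves the prediction by at most $36\,\E d_W^2(\widehat\nu_{21},\nu_{21})$ in expected squared distance, where $\widehat\nu_{21}$ is the empirical measure of the first response. On $[-1,1]$, we have $d_W^2\le2d_1$, and $d_1$ is the $\mathcal L^1$ distance between distribution functions. This term is thus at most $Cm^{-1/2}\le C\tau_m$.
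\end{proof}

\section{Explicit Constructions and Lower Bounds}

\subsection{Two Reductions}\label{red}

First, let $u$ be a random convex function with $\E u=|\cdot|^2/2+\text{const}$ on $D_p$. Suppose that $\sigma$ and $\nu_1=\nabla u\#\sigma$ lie in $\W_R(D_p)$. Then $\nu_{1\oplus}=\sigma$ and $\Log_\sigma\nu_1=\nabla u-\id$. This standard fact follows by taking expectations in the Kantorovich inequality
\[
\tfrac12d_W^2(\sigma',\nu_1)\ge\tfrac12d_W^2(\sigma,\nu_1)+\int(|x|^2/2-u)\,d(\sigma'-\sigma).
\]

Second, suppose that $\nu_1$ has Fr\'echet mean $\sigma$ and $\E\Log_\sigma\nu_1=0$. Let $v$ be a vector field with $\|v\|_\sigma\le\min(L,1/8)$, and put
\[
f(\nu_1)=\langle v,\Log_\sigma\nu_1\rangle_\sigma\in[-1/4,1/4].
\]
Given $\nu_1$, let $Y=\pm1/2$ with probabilities $1/2\pm f(\nu_1)$. Let $\nu_2$ be uniform on $[Y-1/2,Y+1/2]$. Then $\nu_{2\oplus}$ is uniform on $[-1/2,1/2]$, and $\Log_{\nu_{2\oplus}}\nu_2$ is the constant $Y$. So \eqref{model} holds with $q=1$ and $b=|v|$.

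In this model the target has mean $f(\nu_{1N})$. Since $d_W$ dominates the distance between means, the risk of a prediction is at least the mean squared error of its mean as an estimate of $f(\nu_{1N})$. For two such models with the same law of $\nu_1$, the Kullback--Leibler divergence between the training samples is at most $Cn\E\{f(\nu_1)-f'(\nu_1)\}^2$.

\subsection{Univariate Responses}

We use transports that jump across a random hyperplane. Their spectral behavior is that of random step features (compare Bach 2017).

\begin{proof}[Proof of the lower bound in Theorem \ref{main} for $q=1$]
Let $\sigma$ be uniform on $D_p/2$. Draw $\theta$ uniformly from the unit sphere and, independently, $t$ uniformly from $[-1,1]$. Set
\[
u(x)=\Big(1-\frac1{2p}\Big)\frac{|x|^2}2+\frac12|\langle\theta,x\rangle-t|,\qquad\nu_1=\nabla u\#\sigma.
\]
Since $\E|y-t|=(1+y^2)/2$ for $|y|\le1$, we have $\E u=|x|^2/2+1/4$ on $D_p$, and likewise $\E\nabla u=\id$. The function $u$ is $\frac12$-strongly convex, and $|\nabla u|\le1$ on $D_p/2$. So $\nu_1\in\W_R(D_p)$ for large $R$, and Section \ref{red} applies.

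Fix a nonzero smooth function $g_0$ with compact support in $(-1/2,1/2)^p$. For small $h$, choose $K\asymp h^{-p}$ disjoint cubes of side $h$ in $D_p/2$, with centers $x_l$. With $\Lap$ the Laplacian and $a\in\R^K$, put
\[
g_a(x)=c_0h\sum_{l=1}^Ka_l\,(\Lap^pg_0)\Big(\frac{x-x_l}h\Big),\qquad v_a=\nabla g_a.
\]
If $c_0$ is small, then $|v_a|\le\min(L,1/8)$ for all $a\in\{0,1\}^K$. The resulting laws lie in $\mathscr F_\infty$. They share the law of $\nu_1$ and both Fr\'echet means.

Let $f_a=\langle v_a,\Log_\sigma\nu_1\rangle_\sigma$. Since $\int g_a=0$, integration by parts shows that $f_a$ is a fixed nonzero multiple of the integral of $g_a$ over the hyperplane $\{\langle\theta,x\rangle=t\}$. By the Fourier slice theorem and Plancherel's identity,
\[
\E f_a^2=c\int|\widehat g_a(y)|^2|y|^{1-p}dy=c\,h^{p-1}I(1-p),\qquad
I(r)=\int|\widehat g_a(y)|^2|hy|^r\,dy.
\]
For an integer $j\ge-p$, multiplying $\widehat g_a$ by $|hy|^{2j}$ replaces $\Lap^pg_0$ by $\pm\Lap^{p+j}g_0$. The supports remain disjoint. Hence $I(4j)$ equals $c_0^2h^{p+2}|a|^2$ times a positive constant that does not depend on $a$, $h$ or $c_0$.

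The function $I$ is log-convex by H\"older's inequality, and $-4p\le1-p\le0<4$. Its values at $-4p$ and $0$ bound $I(1-p)$ from above, and its values at $0$ and $4$ bound it from below. Since $f_a$ is linear in $a$,
\[
\E(f_a-f_{a'})^2\asymp c_0^2h^{2p+1}|a-a'|^2.
\]
Take $h$ to be a small multiple of $n^{-1/(2p+1)}$. Neighboring vertices of $\{0,1\}^K$ then have bounded Kullback--Leibler divergence. Replacing an estimator by the nearest $f_a$ increases its squared error by a factor of at most $4$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) now bounds the minimax risk below by $cKh^{2p+1}\ge cn^{-\alpha}$.
\end{proof}

\subsection{Four Distributions Whose Log Maps Become Dependent}

Fr\'echet means of two-point measures in the plane can jump under small perturbations; see Carlier et al.\ (2024, Figure 1). We build a version with bounded densities, in which a change of order $\delta$ in the weights moves mass $\delta$ and creates an exact linear relation among the log maps.

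\begin{lem}\label{four}
Let $d\ge2$ and $0<\delta\le1/40$. There are $R_0,c>0$, depending only on $d$, and $\mu_1,\dots,\mu_4\in\W_{R_0}(D_d)$ with the following properties. For a probability vector $\pi$ with all $\pi_j\ge1/5$, let $\sigma_\pi$ be the weighted Fr\'echet mean of the $\mu_j$, and put
\[
g_\pi=\Log_{\sigma_\pi}\mu_1-\Log_{\sigma_\pi}\mu_2-\Log_{\sigma_\pi}\mu_3+\Log_{\sigma_\pi}\mu_4.
\]
\begin{itemize}
\item[(i)] If $\pi_1-\pi_2\ge3\delta$, then $g_\pi=0$, $\sigma_\pi$-a.e.
\item[(ii)] If $\pi_1-\pi_2\le-3\delta$, then $\|g_\pi\|_{\sigma_\pi}^2\ge c\delta$.
\item[(iii)] For $\pi^\pm=(\frac14\pm2\delta,\frac14\mp2\delta,\frac14,\frac14)$, we have $d_W^2(\sigma_{\pi^+},\sigma_{\pi^-})\ge c\delta$.
\end{itemize}
\end{lem}

\begin{proof}
It suffices to give a planar example with densities at most $1$ in a fixed bounded set. Taking products with the uniform law on $[0,1]^{d-2}$ does the same to the Fr\'echet mean, and leaves the extra coordinates of the log maps equal to zero. A fixed dilation then brings the example into $D_d$.

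Let $A$ be a large absolute constant, and $A'$ a much larger one. Put
\begin{gather*}
Q_1=Q_2=[0,\delta]\times[0,1],\qquad Q_3=Q_4=[0,1]\times[0,\delta],\\
a_1=(1,A),\quad a_2=(-1,A),\quad a_3=(A+1,0),\quad a_4=(A-1,0).
\end{gather*}
The measure $\mu_j$ spreads mass $\delta/2$ uniformly on each of $Q_j+a_j$ and $Q_j-a_j$, and mass $1-\delta$ uniformly on $[0,1]^2+(A',0)$. Label these three pieces $1$, $-1$ and $0$.

Let $Z\sim\sigma_\pi$ and $X_j=T_{\sigma_\pi,\mu_j}(Z)$, and let $\ell_j$ be the label of $X_j$. Then $Z=\sum_j\pi_jX_j$, and $(X_j)$ maximizes $\E|\sum_j\pi_jX_j|^2$ among all couplings of the $\mu_j$ (Agueh and Carlier 2011, Section 4). So for any $S\subset\{1,2,3,4\}$, the partial sums over $S$ and over its complement are optimally coupled; otherwise gluing would give a better coupling of the $\mu_j$. Optimal couplings have monotone support. Therefore any two points $x,x'$ in the support of $(X_1,\dots,X_4)$ satisfy
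\begin{equation}\label{mono}
\Big\langle\sum_{j\in S}\pi_j(x_j-x_j'),\ \sum_{j\notin S}\pi_j(x_j-x_j')\Big\rangle\ge0.
\end{equation}
We use \eqref{mono} three times, writing $\ell_j$ and $\ell_j'$ for the labels of $x$ and $x'$.

\emph{The labels vanish together.} The events $\{\ell_j=0\}$ have equal probabilities. If two of them differ, there are $j,k$ and support points with $\ell_j=0\ne\ell_k$ and $\ell_j'\ne0=\ell_k'$. Take $S=\{l:\ell_l=0,\ \ell_l'\ne0\}$. For $l\in S$, we have $x_l-x_l'=(A',0)+O(A)$. For $l\notin S$, the difference is $O(A)$ or $-(A',0)+O(A)$, and the second case occurs for $l=k$. The left side of \eqref{mono} is at most $-A'^2/25+O(AA')<0$, a contradiction.

\emph{We have $\ell_1=\ell_2$ and $\ell_3=\ell_4$ almost surely.} The labels have the same law and vanish together. So if the first identity fails, both $(\ell_1,\ell_2)=(1,-1)$ and $(\ell_1',\ell_2')=(-1,1)$ occur. Then $x_1-x_1'=(0,2A)+O(1)$ and $x_2-x_2'=(0,-2A)+O(1)$. The other two differences are of the form $(O(A),O(1))$. For $S=\{1\}$, the left side of \eqref{mono} is $-4\pi_1\pi_2A^2+O(A)<0$, a contradiction. The second identity follows in the same way, with $S=\{3\}$ and the coordinates exchanged.

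\emph{If $t=\pi_1-\pi_2$ satisfies $|t|\ge3\delta$, then $\ell_3=\sgn(t)\ell_1$ almost surely.} Otherwise, by the symmetry of the law of the labels, there are support points at which $(\sgn(t)\ell_1,\ell_3)$ equals $(1,-1)$ and $(-1,1)$. Take $S=\{1,2\}$. The first sum in \eqref{mono} has first coordinate at least $2|t|-\delta\ge5\delta$, and second coordinate at most $2A+1$ in absolute value. The second sum has first coordinate at most $-\frac25(2A-3)$, and second coordinate at most $\delta$ in absolute value. Their inner product is at most $\delta(7-2A)<0$, again a contradiction.

Now condition on $\ell_1=\ell_2=\ell$. The maps $T_{\sigma_\pi,\mu_1}$ and $T_{\sigma_\pi,\mu_2}+2\ell e_1$ are gradients of convex functions. They push the conditional law of $Z$, which is absolutely continuous, to the same uniform law. By uniqueness they agree, so $X_1-X_2=2\ell_1e_1$. In the same way, $X_3-X_4=2\ell_3e_1$. For $|t|\ge3\delta$ we conclude that
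\[
g_\pi(Z)=2(1-\sgn t)\,\ell_1e_1.
\]
Since $\E\ell_1^2=\delta$, this proves (i) and (ii).

Under $\pi^\pm$, we have $Z=\frac A2\ell_1(\pm1,1)+O(1)$ if $\ell_1\ne0$, and $Z=(A',0)+O(1)$ otherwise. So $\sigma_{\pi^+}$ puts mass $\delta$ at distance at least $1$ from the support of $\sigma_{\pi^-}$. This proves (iii).
\end{proof}

In the next two proofs, $\delta=n^{-1/2}/40$. The identity $Z=\sum_j\pi_jX_j$ says that the log maps at $\sigma_\pi$ have mean zero under $\pi$.

\begin{proof}[Proof of the lower bound in Theorem \ref{main} for $q\ge2$]
Let $\nu_1$ be nonrandom, and let $\nu_2=\mu_j$ with probability $\pi_j^\pm$. Both laws lie in $\mathscr F_\infty$, with $\Gamma=0$ and targets $\sigma_{\pi^\pm}$. The Kullback--Leibler divergence between the samples is at most $Cn\delta^2\le C$. By Lemma \ref{four}(iii) and Le Cam's method (Tsybakov 2009, Theorem 2.2), the minimax risk is at least $c\delta$.
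\end{proof}

\begin{proof}[Proof of Theorem \ref{barrier}]
Let $\nu_1=\mu_j$ with probability $\pi_j^-$. Construct the response as in Section \ref{red}, with $v$ the positive multiple of $g_{\pi^-}$ of norm $\min(L,1/8)$. By Lemma \ref{four}(ii), the values $f_j=f(\mu_j)$ satisfy
\[
f_1-f_2-f_3+f_4=\langle v,g_{\pi^-}\rangle_{\sigma_{\pi^-}}\ge c\delta^{1/2}.
\]
Let $\widetilde\pi$ be the vector of frequencies in the training sample, so that $\widetilde\nu_{1\oplus}=\sigma_{\widetilde\pi}$. By the central limit theorem, $n^{1/2}(\widetilde\pi_1-\widetilde\pi_2+4\delta)$ converges in law to a centered normal variable with variance $1/2$. So for large $n$, with probability at least $1/3$, we have $\widetilde\pi_1-\widetilde\pi_2\ge3\delta$ and all $\widetilde\pi_j\ge1/5$.

Let $f_j^\natural$ be the mean of the prediction \eqref{plug} when $\nu_{1N}=\mu_j$. It is an affine function of $\Log_{\widetilde\nu_{1\oplus}}\mu_j$. On the above event, Lemma \ref{four}(i) forces
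\[
f_1^\natural-f_2^\natural-f_3^\natural+f_4^\natural=0.
\]
Hence $\sum_j(f_j^\natural-f_j)^2\ge c\delta$ on this event. Since $\nu_{1N}$ is independent of the training data and all $\pi_j^-\ge1/5$, the risk is at least $c\delta$.
\end{proof}

\subsection{Sampled Distributions}

We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Bourarach, Heck and Patilea (2026) use this method to obtain sharp rates for univariate Fr\'echet means. The last part of the proof is a cruder bound of their type, for bounded densities.

\begin{proof}[Proof of the lower bound in Theorem \ref{sampled}]
Samples can be simulated from the distributions, so the term $n^{-\alpha}$ follows from Theorem \ref{main}. Observations can be discarded, so we may assume that $m$ is large. Fix an integer $k\ge1$. Constants may now depend on $k$.

\emph{The term $m^{-2/p-\eta}$.} Choose a smooth $\varphi$ with compact support in $(-1/2,1/2)^p$ and $\|\nabla^2\varphi\|\le1/4$, such that $\varphi(x)=c_1|x|^2/2$ for $|x|\le1/4$, with $c_1>0$. For $\theta\in[0,1]$, write the Legendre transform on $\R^p$ of $|x|^2/2+\theta\varphi$ as $|x|^2/2+\chi_\theta$. Then $\chi_\theta$ vanishes outside the support of $\varphi$, and $\|\nabla^2\chi_\theta\|\le1/3$.

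The map $\id+\nabla\chi_\theta$ is the inverse of $\id+\theta\nabla\varphi$. It pushes Lebesgue measure to the density $\det(I+\theta\nabla^2\varphi)$, which is a polynomial in $\theta$ of degree at most $p$. On the other hand, for $v_0(x)=x\mathbf1\{|x|\le1/4\}$, the function
\[
\Phi(\theta)=\int\langle v_0,\nabla\chi_\theta\rangle\,dx=\Big(\frac1{1+c_1\theta}-1\Big)\int|v_0|^2dx
\]
is not a polynomial. By the Hahn--Banach theorem, there are probability measures $\Pi_0,\Pi_1$ on $[0,1]$ with the same first $pk$ moments and $\int\Phi\,d\Pi_0\ne\int\Phi\,d\Pi_1$.

Let $\sigma$ be uniform on $D_p/2$. Take $K=\lceil2m^{1+1/k}\rceil$ disjoint cubes in $D_p/2$, with side $h\asymp K^{-1/p}$ and centers $x_l$. Draw $\iota\in\{0,1\}$ and $\varsigma\in\{-1,1\}$ uniformly and independently, and then draw $\theta_1,\dots,\theta_K$ independently from $\Pi_\iota$. Put
\[
u(x)=\frac{|x|^2}2+\varsigma h^2\sum_l\chi_{\theta_l}\Big(\frac{x-x_l}h\Big),\qquad
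v(x)=c_0\sum_lv_0\Big(\frac{x-x_l}h\Big).
\]
For small $c_0$, Section \ref{red} gives a law in $\mathscr F_\infty$ with $f=c\varsigma h^{p+1}\sum_l\Phi(\theta_l)$.

Condition on $\varsigma=1$ for the new predictor. The means $\bar f_0,\bar f_1$ of $f$ given $\iota=0,1$ differ by at least $ch$, and the conditional variances are at most $Ch^2/K$. By moment matching, the two conditional densities of its $m$ observations agree wherever no cube holds more than $k$ points. Each cube has mass at most $1/K$, so the remaining event has probability at most $m^{k+1}K^{-k}\le1/2$. The training data are independent of the new predictor. Hence the two conditional laws of all the data are within total variation distance $1/2$, and any estimate $f^\natural$ satisfies
\[
\sum_{\iota=0}^1\E_\iota(f^\natural-f)^2\ge\frac12\sum_{\iota=0}^1\E_\iota(f^\natural-\bar f_\iota)^2-\frac{Ch^2}K
\ge\frac{(\bar f_0-\bar f_1)^2}8-\frac{Ch^2}K\ge ch^2.
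\]
Since $h^2\asymp m^{-2(1+1/k)/p}$, it remains to take $k$ large.

\emph{The term $m^{-1/2-\eta}$, for $n\le m^B$.} Let $\nu_1$ be nonrandom, so that $\Gamma=0$. Put $\delta=m^{-1/2-\eta}$, and take $\Pi_0\ne\Pi_1$ as above. Under hypothesis $\iota$, draw $\theta\sim\Pi_\iota$ independently for each response. Let $\nu_2$ spread mass $1/2+\delta\theta$ uniformly on $[-1,-1/2]$, and the rest uniformly on $[1/2,1]$.

For $t\in[0,1]$, the quantile of $\nu_2$ at level $1/2+\delta t$ is $-1/2+\mathbf1\{\theta<t\}+O(\delta)$. Taking expectations shows that the two Fr\'echet means are at squared distance at least $c\delta$.

Relative to the case $\theta=0$, one sample has density $\prod_{l\le m}(1+2\delta\theta S_l)$, where the $S_l$ are independent uniform signs under the reference law. Expand this product in the orthonormal system of products of the $S_l$. The squared $\mathcal L^2$ distance between the two mixture densities is then at most
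\[
\sum_{j>k}(4m\delta^2)^j\le Cm^{-2\eta k}.
\]
So the total variation distance for $n$ samples is at most $Cnm^{-\eta k}$, which tends to zero if $k>B/\eta$. Le Cam's method gives a risk of at least $c\delta$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 904--924.

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18(19), 1--53.

Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 499--526.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 375--417.

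Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 393--398.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 331--368.

Carlier, G., Delalande, A. and M\'erigot, Q. (2024). Quantitative stability of barycenters in the Wasserstein space. \emph{Probab. Theory Related Fields} 188, 1257--1286. arXiv:2209.10217.

Carlier, G., Eichinger, K. and Kroshnin, A. (2021). Entropic-Wasserstein barycenters: PDE characterization, regularity, and CLT. \emph{SIAM J. Math. Anal.} 53, 5880--5914.

Chen, Y., Lin, Z. and M\"uller, H.-G. (2023). Wasserstein regression. \emph{J. Amer. Statist. Assoc.} 118, 869--882. arXiv:2006.09660.

Chizat, L., Roussillon, P., L\'eger, F., Vialard, F.-X. and Peyr\'e, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{Adv. Neural Inf. Process. Syst.} 33.

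Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 76--102.

Ghodrati, L. and Panaretos, V. M. (2022a). Distribution-on-distribution regression via optimal transport maps. \emph{Biometrika} 109, 957--974.

Ghodrati, L. and Panaretos, V. M. (2022b). Minimax rate for optimal transport regression between distributions. arXiv:2206.01447.

Ghodrati, L. and Panaretos, V. M. (2023). Transportation of measure regression in higher dimensions. arXiv preprint.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35, 70--91.

Kim, K. and Zhu, C. (2026). Kantorovich regression analysis of random distributions with mixed predictors. arXiv:2603.08511.

Kim, Y.-H. and Pass, B. (2017). Wasserstein barycenters over Riemannian manifolds. \emph{Adv. Math.} 307, 640--683.

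Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.} 25, 2229--2250.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Letrouit, C. and M\'erigot, Q. (2026). Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029.

Okano, R. and Imaizumi, M. (2024). Distribution-on-distribution regression with Wasserstein metric: multivariate Gaussian case. \emph{J. Multivariate Anal.} 203, 105334.

Panaretos, V. M. and Zemel, Y. (2020). \emph{An Invitation to Statistics in Wasserstein Space}. Springer.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Xu, P., Zhu, C., Kim, Y.-H. and Chen, X. (2026). Another look at log-PCA for probability measures: a dynamical formulation and statistical convergence. arXiv:2606.17196.
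\endgroup

\end{document}
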